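# Exact Power-Law Rates for the Max Probability Source-Seeking Algorithm in Regular Poisson Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The max probability algorithm of Mishra, Astudillo, Frazier and Zhang sends a mobile sensor to the site most likely to have intensity above a threshold. It keeps that destination until its posterior probability has dropped by a factor $\alpha$. The agent is known to settle at a correct site almost surely, and we ask how long this takes. We assume Poisson counts with positive Lipschitz rates, a positive Lipschitz prior density on a box or torus, a feasible and non-trivial task, and threshold surfaces that meet transversally. We prove that the settling time $T$ satisfies
$$\mathbf P(T>n)=n^{-1/2-\beta(\alpha q_*)+o(1)}.$$
Here $q_*$ is the infimum of the probabilities at which destinations are adopted, and $\beta(v)$ is the persistence exponent of Brownian motion above the curve $\Phi^{-1}(v)\sqrt t$. The mean of $T$ is thus finite if $\alpha q_*>1/2$ and infinite if $\alpha q_*<1/2$. In particular, it is infinite for every $\alpha$ when no site has prior probability above $1/2$. We also find the exact worst-case exponents for a fixed source, and show that a slowly decreasing threshold makes all moments finite.

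**Keywords:** Source Seeking, Convergence Rates, Persistence Exponents, Stein's Method

## 1. Introduction

A robot looking for a chemical or radioactive source must repeatedly decide whether to keep measuring where it is or to try somewhere else. The decision is hardest at a site whose intensity is very close to the level that counts as success. If the source can lie anywhere in a continuous region, such sites occur with non-negligible probability.

Bayesian strategies such as infotaxis (Vergassola et al., 2007) have mostly been assessed by simulation (Loisy and Eloy, 2022). Mishra et al. (2023) introduced the *max probability algorithm* and proved its almost sure convergence, without a rate. In their experiments the source occupies a grid cell, and the hyperparameter $\alpha$ hardly matters. For a target in one of finitely many cells, Ziavras et al. (2026) proved exponential rejection of false cells and bounded the expected search time under a revisiting condition. Appendix A discusses further related work.

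We determine the rate of the max probability algorithm when the source is not confined to the grid. The rate is polynomial, and its exponent depends on $\alpha$. With probability of order $n^{-1/2}$, some site has intensity within $n^{-1/2}$ of the threshold. While the agent measures there, the posterior probability of that site behaves like $\Phi(B(t)/\sqrt t)$, where $B$ is a Brownian motion and $\Phi$ is the normal distribution function. The agent therefore waits for $B$ to cross a square-root boundary set by $\alpha$.

The main difficulty is the upper bound. All sites carry information about the same source, and the agent may already have taken far more measurements elsewhere than at its current site. We integrate the posterior by parts along a vector field tangent to the threshold surfaces of all other sites. The algorithm abandons a heavily sampled site only when that site is close to the threshold, so the tangency cancels the effect of those measurements up to logarithmic factors.

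Under the assumptions of Section 2, our contributions are the following.

- We find the exact tail exponent of the settling time under the prior. The mean changes from infinite to finite at $\alpha q_*=1/2$.
- We prove convergence for every environmental state, and find the exact exponents of the worst-case tail and of the gap-dependent mean.
- We show that a one-line change removes the power law, which is therefore caused by the algorithm and not by the task.

Section 2 sets out the model, Section 3 states the results, Section 4 applies them to plumes, and Section 5 concludes. The proofs are in Appendices B–D.

## 2. Problem formulation

The agent moves on a finite set $\mathbb X$ of $c$ sites. From $x$ it can move in one step to any site of $\mathcal I(x)$, where $x\in\mathcal I(x)$. The least number of steps $\rho(x,x')$ from $x$ to $x'$ is finite. At time $n\ge1$ the agent is at $x_n$ and records a Poisson count with mean $R_{x_n}(\theta)$, conditionally independently of the past. The state $\theta\in\Theta$ has prior density $p$.

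We write $\mathbf P$ for the joint law, $\mathbf P_\theta$ for the law given $\theta$, and $p_n$ for the posterior density at time $n$. Given a threshold $\nu>0$, let
$$h_x=R_x-\nu,\qquad X^*(\theta)=\{x:h_x(\theta)\ge0\},\qquad \operatorname{gap}(\theta)=\min_x|h_x(\theta)|.$$
The *settling time* is
$$T=\inf\{n\ge0:\ x_t=x_n\in X^*(\theta)\text{ for all }t\ge n\}.$$

**Assumption 1.** *$\Theta$ is a compact box in $\mathbb R^m$ or an $m$-dimensional flat torus, with $m\ge1$. The functions $p$ and $R_x$ are Lipschitz and strictly positive.*

**Assumption 2.** *$X^*(\theta)$ is non-empty for every $\theta$, and no site belongs to $X^*(\theta)$ for every $\theta$.*

**Assumption 3.** *Each $h_x$ is $C^\infty$ near its zero set. At each $\theta\in\Theta$, the gradients of those $h_x$ that vanish at $\theta$, together with the normals of the facets of $\Theta$ containing $\theta$, are linearly independent.*

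Assumption 2 says that the task is feasible and requires data. Assumption 3 says that the surfaces $\{h_x=0\}$ are in general position. Section 4 shows that it holds generically for plume models.

## 3. The settling time of the max probability algorithm

Let $q_n(x)$ be the posterior probability at time $n$ that $R_x(\theta)\ge\nu_n$. The algorithm of Mishra et al. (2023) is the following with $\nu_n\equiv\nu$. Only Theorem 3 uses other thresholds. Ties are broken by any fixed deterministic rule.

> **Algorithm 1** Max probability algorithm, with $\alpha\in(0,1)$
>
> Set $k=0$ and adopt a destination $\widehat x\in\operatorname{argmax}_x q_0(x)$. For $n=0,1,\dots$:
> 1. If $q_n(\widehat x)<\alpha q_k(\widehat x)$, set $k=n$ and adopt $\widehat x\in\operatorname{argmax}_x q_n(x)$.
> 2. Set $\widehat x_n=\widehat x$ and move to $x_{n+1}\in\operatorname{argmin}_{x\in\mathcal I(x_n)}\rho(x,\widehat x_n)$.
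> 3. Measure and update the posterior.

For $\nu_n\equiv\nu$, let $q_*$ be the infimum of $q_k(\widehat x_k)$ over all finite histories that end in an adoption, including the empty history. It depends on the model and on $\alpha$. Since $\sum_xq_k(x)$ is the posterior mean of $|X^*(\theta)|$,
$$\frac1c\min_\theta|X^*(\theta)|\ \le\ q_*\ \le\ \max_xq_0(x).\tag{1}$$

We use the following classical fact (Sato, 1977; Uchiyama, 1980; see also Breiman, 1967). For $v\in(0,1)$ and a standard Brownian motion $B$,
$$\Pr\big(B(u)\ge\Phi^{-1}(v)\sqrt u\ \text{ for }1\le u\le s\big)=s^{-\beta(v)+o(1)}\qquad(s\to\infty).\tag{2}$$
Here $\beta(v)$ is the lowest Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator $f\mapsto-\frac12(f''-zf')$ on $(\Phi^{-1}(v),\infty)$. Equivalently, $2\beta(v)$ is the smallest positive zero of $\mu\mapsto D_\mu(\Phi^{-1}(v))$, where $D_\mu$ is the parabolic cylinder function. The function $\beta$ is continuous and increases strictly from $0$ to $\infty$, with $\beta(1/2)=1/2$ and $\beta(\Phi(1))=1$. Put
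$$\beta_*=\beta(\alpha q_*)>0.$$

**Theorem 1.** *Under Assumptions 1–3, with $\nu_n\equiv\nu$, both $\mathbf P(T>n)$ and $\mathbf P(x_n\notin X^*(\theta))$ equal*
$$n^{-1/2-\beta_*+o(1)}.$$
*Hence $T$ and the number of steps spent outside $X^*(\theta)$ have finite means if $\alpha q_*>1/2$ and infinite means if $\alpha q_*<1/2$. If $\max_xq_0(x)\le1/2$, both means are infinite for every $\alpha\in(0,1)$.*

The time is lost in waiting rather than in travel: by Lemma 4 below, the total distance travelled has an exponential tail.

**Theorem 2.** *Under Assumptions 1–3, with $\nu_n\equiv\nu$,*
$$\sup_{\theta\in\Theta}\mathbf P_\theta(T>n)=n^{-\beta_*+o(1)}\qquad(n\to\infty),$$
$$\sup_{\theta:\ \operatorname{gap}(\theta)\ge\delta}\mathbf E_\theta T=\delta^{-2\max\{1-\beta_*,\,0\}+o(1)}\qquad(\delta\to0).$$

Convergence thus holds uniformly over all states, and not only for almost every state. The gap exponent is strictly smaller than the exponent $2$ familiar from hypothesis testing.

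Lemma 1 shows that the margin $\min_\theta\max_xh_x(\theta)$ is positive. Let $\Delta$ be any positive number not exceeding it.

**Theorem 3.** *Under Assumptions 1–3, run Algorithm 1 with $\nu_n=\nu+\Delta(n+1)^{-1/4}$. Then, for every $\alpha\in(0,1)$ and every $A>0$, $\sup_\theta\mathbf P_\theta(T>n)=O(n^{-A})$.*

## 4. Consequences for chemical plume search

In the advection–diffusion model of Mishra et al. (2023), the state lists the source positions and $R_x(\theta)=\sum_if_i(x-\theta_i)$. Each $f_i$ is positive, locally Lipschitz, and smooth outside a small disc on which its singularity is capped. We take $\nu$ below the values of the $f_i$ on these discs.

### 4.1 Several sources with wind

Add a background rate $b_x\ge0$ at each site. Assumption 3 then holds for Lebesgue-almost every vector $(b_x)$. To see this, fix a face of $\Theta$ of any dimension, including the interior, and a set $Y$ of sites. Consider the map $\theta\mapsto(\sum_if_i(x-\theta_i))_{x\in Y}$ on the part of that face where it is smooth. By Sard's theorem, $(\nu-b_x)_{x\in Y}$ is a regular value for almost every $(b_x)$. These finitely many conditions give Assumption 3.

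### 4.2 One source without wind

Let the source be uniform on a square of side $L$ that contains the sites. Then $X^*(\theta)$ consists of the sites within some distance $r$ of $\theta$. Suppose that the discs of radius $r$ around the sites cover the square.

Assumption 3 fails only if two of the boundary circles are tangent, three are concurrent, two meet on a side, or one is tangent to a side or passes through a corner. This excludes finitely many $r$. For every other $r$ with $\pi r^2\le L^2/2$, Theorem 1 gives
$$\mathbf ET=\infty\quad\text{for every }\alpha\in(0,1).$$

With periodic boundaries the exponent becomes explicit on fine grids. Use the torus distance, a $k\times k$ grid, and a radius $r<L/2$ outside a countable exceptional set. Let $\varphi=\pi r^2/L^2$ be the fraction of the area above the threshold. Counting grid points in a disc, (1) gives $\varphi-O(1/k)\le q_*\le\varphi$. Therefore
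$$\lim_{k\to\infty}\ \lim_{n\to\infty}\frac{-\log\mathbf P(T>n)}{\log n}=\frac12+\beta(\alpha\varphi).$$
Since $\varphi$ can be close to $\pi/4$, both regimes of Theorem 1 occur.

These results do not conflict with the simulations of Mishra et al. (2023), whose source lies on the grid and so falls outside Assumption 1.

## 5. Conclusion

In regular Poisson models, the max probability algorithm converges at a polynomial rate governed by a Brownian persistence exponent. If every site is initially no more likely to be correct than incorrect, no choice of $\alpha$ gives a finite expected settling time. Starting from a slightly higher threshold and lowering it slowly makes every moment finite. We have not decided whether the mean is finite at $\alpha q_*=1/2$, and we have no closed form for $q_*$ on a fixed grid.

## References

L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*, II(2):9–16, 1967.

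L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

Q. Feng, T. Ma, and R. Zhu. Satisficing regret minimization in bandits: constant rate and light-tailed distribution. arXiv:2406.06802, 2024.

P. Greenwood and E. Perkins. A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Ann. Probab.*, 11:227–261, 1983.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

H. R. Lerche. The shape of Bayes tests of power one. *Ann. Statist.*, 14:1030–1048, 1986.

A. Loisy and C. Eloy. Searching for a source without gradients: how good is infotaxis and how to beat it. *Proc. R. Soc. A*, 478, 2022.

T. Michel, H. Hajiabolhassan, and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. *Trans. Mach. Learn. Res.*, 2023.

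V. Mishra, R. Astudillo, P. Frazier, and F. Zhang. Provably-convergent Bayesian source seeking with mobile agents in multimodal fields. 2023.

H. Robbins and D. Siegmund. The expected sample size of some tests of power one. *Ann. Statist.*, 2:415–436, 1974.

S. Sato. Evaluation of the first-passage time probability to a square root boundary for the Wiener process. *J. Appl. Probab.*, 14:850–856, 1977.

L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4:10–26, 1965.

K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 54:75–116, 1980.

M. Vergassola, E. Villermaux, and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445:406–409, 2007.

M. Woodroofe. Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.*, 17:1087–1102, 1989.

G. J. Ziavras, Z. Zhang, S. Sundaram, and C. G. Brinton. Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees. arXiv:2610.38256, 2026.

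## Appendix A. Additional related work

Without travel constraints, the task is a satisficing bandit problem (Michel et al., 2023). Feng et al. (2024) point out that arms just below the threshold are slow to reject, and avoid this cost by testing a lower confidence bound. They show that one of their algorithms can have heavy-tailed regret and give another with light tails. The vanishing safety margin of Theorem 3 follows the same idea. We include that theorem for comparison and do not claim that its rate is optimal.

A stay at one site is a one-sided sequential test (Robbins and Siegmund, 1974). Lerche (1986) studied tests that stop when a posterior probability becomes small. Square-root boundary exponents for random walks appear in Breiman (1967) and Greenwood and Perkins (1983). These works treat a single stream of observations. To our knowledge, exact tail exponents have not been obtained for a Bayesian search over statistically dependent sites.

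Two proof ideas are borrowed. Applying Stein's identity to a posterior under an adaptive design goes back to Woodroofe (1989). Lemma 3 is a version of the argument of Schwartz (1965).

## Appendix B. Standard tools and threshold geometry

Fix $0<\lambda_-\le\lambda_+$ bounding all the $R_x$. Positive constants $C,\kappa$ may change between occurrences. They may depend on the model, on $\alpha$ and on fixed auxiliary parameters, but not on $n$, $\theta$ or the data. The same applies to "$n$ large" and to $o(1)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $\theta$. Throughout, $\ell=\log^2n$.

Besides (2), we use three published results.

- **Komlós–Major–Tusnády coupling** (Ethier and Kurtz, 1986, Section 7.5). A unit-rate Poisson process $\Pi$ and a Brownian motion $B$ can be coupled so that, for $U\ge2$ and $z>0$,
$$\Pr\Big(\sup_{u\le U}|\Pi(u)-u-B(u)|>C\log U+z\Big)\le Ce^{-\kappa z}.$$
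- **Harris inequality** (Last and Penrose, 2017, Chapter 20). Increasing events of a Poisson process are non-negatively correlated.
- **Stein equation** (Chen et al., 2011, Section 2.2). For each $z$ there is a Lipschitz function $\psi$, which is $C^1$ away from $z$, such that $|\psi|,|\psi'|\le1$ and $\psi'(w)-w\psi(w)=\mathbf 1\{w\le z\}-\Phi(z)$ for $w\ne z$.

**Lemma 1.**

*(a) We have $\min_\theta\max_xh_x(\theta)>0$ and $\mathbf P(\operatorname{gap}(\theta)\le\delta)\le C\delta$.*

*(b) Suppose that $\mathbf P(h_x\ge0)>0$. Under any positive continuous density on $\Theta$, the law of $h_x$ has a positive continuous density near $0$. For all small $\delta>0$, some $\theta$ has $h_x(\theta)=-\delta$ and $\operatorname{gap}(\theta)=\delta$.*

*(c) For each $x$ there is a smooth vector field $V$, tangent to the facets of $\Theta$, such that almost everywhere*
$$|V\cdot\nabla h_x-1|\le C|h_x|,\qquad|V\cdot\nabla h_{x'}|\le C|h_{x'}|\quad(x'\ne x).$$

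**Proof** Fix a point of $\Theta$. By Assumption 3, the functions $h_{x'}$ vanishing there and the affine functions defining the facets through it extend to a smooth local coordinate system. Shrink the chart so that it meets no other facet and the remaining $h_{x'}$ are bounded away from zero on it. In these coordinates, $\Theta$ is locally a product of lines and half-lines. Take a finite cover by such charts and a smooth partition of unity subordinate to it.

If $\max_xh_x(\theta)=0$, decrease all the vanishing $h_x$ slightly in a chart centred at $\theta$. This empties $X^*$, contrary to Assumption 2. Compactness now gives the first claim of (a).

Integrating out the other coordinates in each chart shows that, under any continuous density, $h_x$ has a continuous density near $0$. This gives the second claim of (a).

In (b), $h_x$ has a zero, by Assumption 2 and connectedness. The density of $h_x$ is therefore positive at $0$. In a chart centred at that zero, set $h_x=-\delta$ and give the other vanishing $h_{x'}$ a fixed small non-zero value. This yields the required $\theta$.

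For (c), take the coordinate field $\partial/\partial h_x$ in each chart in which $h_x$ is a coordinate, and the zero field in the others. Combine these fields with the partition of unity. The result is tangent to the facets. If $|h_{x'}|$ is small enough at a point, then $h_{x'}$ is a coordinate in every chart containing that point, so $V\cdot\nabla h_{x'}=\mathbf 1\{x'=x\}$ there. Elsewhere the inequalities hold because $V\cdot\nabla h_{x'}$ is bounded. ∎

## Appendix C. Posterior distribution

Let $N_t(x)$ be the number of measurements taken at $x$ by time $t$, and $S_t(x)$ their sum. We reserve $\theta$ for the true state and use $\vartheta$ as the variable of integration. Bayes' rule gives
$$p_t(\vartheta)\ \propto\ p(\vartheta)\prod_xR_x(\vartheta)^{S_t(x)}e^{-N_t(x)R_x(\vartheta)}.$$

The next lemma is the key estimate. The data from each other site enter it multiplied by the distance of that site's intensity from the threshold.

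**Lemma 2.** *Take $\nu_t\equiv\nu$ and any history with $N=N_t(x)\ge1$. Put*
$$Z=\frac{S_t(x)-N\nu}{\sqrt{N\nu}},\qquad W(\vartheta)=\frac{NR_x(\vartheta)-S_t(x)}{\sqrt{N\nu}}.$$
*Then*
$$|q_t(x)-\Phi(Z)|\le C\int\bigg[(1+|W|)|h_x|+\frac{1+\sum_{x'\ne x}|S_t(x')-N_t(x')R_{x'}|\,|h_{x'}|}{\sqrt N}\bigg]p_t\,d\vartheta.$$

**Proof** Let $\psi$ solve the Stein equation with $z=-Z$. We have $W+Z=\sqrt{N/\nu}\,h_x$, and $\{h_x=0\}$ is a null set. Hence
$$\int\big(\psi'(W)-W\psi(W)\big)p_t\,d\vartheta=\Phi(Z)-q_t(x).\tag{3}$$

Take $V$ from Lemma 1(c) and write $\partial=V\cdot\nabla$. The field $\psi(W)p_tV$ is Lipschitz and tangent to the boundary, so its divergence integrates to zero. Expanding the divergence and dividing by $\sqrt{N/\nu}$ gives
$$\int\Big(\psi'(W)-\frac{\nu}{R_x}W\psi(W)\Big)\partial h_x\,p_t\,d\vartheta
=-\sqrt{\frac\nu N}\int\psi(W)\Big(\operatorname{div}V+\partial\log p+\sum_{x'\ne x}\frac{S_t(x')-N_t(x')R_{x'}}{R_{x'}}\,\partial h_{x'}\Big)p_t\,d\vartheta.$$

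Both $|\partial h_x-1|$ and $|\nu/R_x-1|$ are at most $C|h_x|$. The left side therefore differs from (3) by at most $C\int(1+|W|)|h_x|p_t\,d\vartheta$. On the right, $\operatorname{div}V$ and $\partial\log p$ are bounded, and $|\partial h_{x'}|\le C|h_{x'}|$. ∎

**Lemma 3.** *Let $n$ be large and $t\le2n$. Suppose that $|S_t(x)-N_t(x)R_x(\theta)|\le\ell\sqrt{N_t(x)}$ for all $x$. Then $p_t$ gives mass at least $1-n^{-10}$ to*
$$\Theta_t=\Big\{\vartheta:\ \sqrt{N_t(x)}\,|R_x(\vartheta)-R_x(\theta)|\le\ell^2\text{ for all }x\Big\}.$$

**Proof** Put $\xi_x=\sqrt{N_t(x)}\,(R_x(\vartheta)-R_x(\theta))$. With $\lambda=R_x(\theta)$ and $\lambda'=R_x(\vartheta)$, site $x$ contributes
$$\big(S_t(x)-N_t(x)\lambda\big)\log\frac{\lambda'}\lambda-N_t(x)\Big(\lambda'-\lambda-\lambda\log\frac{\lambda'}\lambda\Big)$$
to the log-likelihood ratio of $\vartheta$ against $\theta$. The full log-likelihood ratio thus lies between $-C\ell\|\xi\|-C\|\xi\|^2$ and $C\ell\|\xi\|-\kappa\|\xi\|^2$.

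It is at most $-\kappa\ell^4/2$ outside $\Theta_t$. It is at least $-1$ within distance $1/n$ of $\theta$, on a set of prior mass at least $\kappa n^{-m}$. The posterior mass outside $\Theta_t$ is therefore at most $Cn^me^{-\kappa\ell^4/2}$. ∎

## Appendix D. Convergence analysis

Lemmas 4–6 hold for any deterministic non-increasing thresholds $\nu_t\in[\nu,\nu+\Delta]$. Let $K_n$ be the number of adoptions at times $0,\dots,n$. A time $t\ge1$ is a *stay at $x$* if $x_t=\widehat x_t=x$.

**Lemma 4.**

*(a) For all $t$, $q_t(\widehat x_t)\ge\alpha/c$. If $\nu_t\equiv\nu$, then $q_t(\widehat x_t)\ge\alpha q_*$.*

*(b) For integers $j\ge0$, $\mathbf P(K_\infty>j)\le(1-(1-\alpha)/c)^j$.*

*(c) At most $K_n$ of the visits to a given site at times $1,\dots,n$ fail to be stays.*

**Proof** Since $\nu_t\le\nu+\Delta$, we have $\sum_xq_t(x)\ge1$. Each destination therefore has probability at least $1/c$ when adopted. Part (a) follows from step 1 of the algorithm and the definition of $q_*$.

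For (b), let $x$ be adopted at time $k$, and let $k'\le\infty$ be the next adoption time. The process $q_t(x)$ is a $[0,1]$-valued submartingale under $\mathbf P$. Optional stopping gives
$$q_k(x)\le\alpha q_k(x)+\mathbf P(k'=\infty\mid\text{history up to }k).$$
So each adoption is the last with conditional probability at least $(1-\alpha)/c$.

For (c), consider the times in $(k,k']$. The distance to $\widehat x_k$ decreases strictly until it reaches zero, so every other site is visited at most once. Every visit to $\widehat x_k$ is a stay, except possibly the one at time $k'$. ∎

Under $\mathbf P_\theta$, represent the counts by $S_t(x)=\Pi_x(N_t(x)R_x(\theta))$. The $\Pi_x$ are independent unit-rate Poisson processes, each coupled with a Brownian motion $B_x$ as in Appendix B. Let $G_n$ be the event that the following hold for all $x$:

1. $K_{2n}\le\ell$;
2. $|\Pi_x(jR_x(\theta))-jR_x(\theta)|\le\ell\sqrt j$ for $1\le j\le2n$;
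3. $|\Pi_x(u')-u'-B_x(u)|\le\ell^2$ whenever $u,u'\in[0,2\lambda_+n]$ and $|u-u'|\le2\lambda_+\ell$.

Put $G_n^\infty=\bigcap_{i\ge0}G_{2^in}$.

**Lemma 5.** *The $\mathbf P_\theta$-probability that $G_n^\infty$ fails is negligible.*

**Proof** It suffices to treat $G_n$ and sum over $i$. For given $x$ and $j$, condition 2 fails with probability at most $2e^{-\kappa\ell}$, by the Poisson Chernoff bound. Condition 3 fails with negligible probability, by the coupling and the Gaussian tail bound for Brownian oscillations.

For condition 1, let $E$ be an event determined by the first $2n$ measurements, and let $\|\theta-\vartheta\|\le n^{-1/2}$. Under $\mathbf P_\vartheta$, each factor of the likelihood ratio of $\theta$ against $\vartheta$ has conditional second moment
$$\exp\big((R_x(\theta)-R_x(\vartheta))^2/R_x(\vartheta)\big)\le e^{C/n},$$
where $x$ is the site measured. By the Cauchy–Schwarz inequality,
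$$\mathbf P_\theta(E)^2\le C\,\mathbf P_\vartheta(E).\tag{4}$$
Integrating over such $\vartheta$ gives $\mathbf P_\theta(E)^2\le Cn^{m/2}\mathbf P(E)$. Take $E=\{K_{2n}>\ell\}$ and apply Lemma 4(b). ∎

**Lemma 6.** *Fix $\varepsilon\in(0,1/8]$. For large $n$, the following hold on $G_n^\infty$.*

*(a) Suppose that $s\le2n$ is a stay at $x$ and $\sqrt{N_s(x)}\,|R_x(\theta)-\nu_s|>\ell^2$. Then $R_x(\theta)>\nu_s$, and every time in $[s,2n]$ is a stay at $x$.*

*(b) Every $J\subset\{1,\dots,n\}$ with $|J|\ge n/2$ contains a stay $s$ at some site $x$ with $N_s(x)\ge n/(3c)$.*

*(c) If $s\le n$ is a stay at $x$ with $N_s(x)\ge n/(3c)$ and $|R_x(\theta)-\nu_s|\ge n^{-1/2+\varepsilon}$, then $T\le n$.*

**Proof** (a) If $R_x(\theta)<\nu_s$, then Lemma 3 gives $q_s(x)\le n^{-10}$, contrary to Lemma 4(a). Hence $R_x(\theta)>\nu_s$, and $\sqrt{N_t(x)}\,(R_x(\theta)-\nu_t)>\ell^2$ for all $t\ge s$. Lemma 3 now gives $q_t(x)\ge1-n^{-10}>\alpha$ for $s\le t\le2n$. No adoption occurs in $(s,2n]$.

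(b) Some site is visited at least $n/(2c)$ times during $J$. By Lemma 4(c), one of the last $\lfloor\ell\rfloor+1$ of these visits is a stay.

(c) By (a), $x\in X^*(\theta)$ and the agent stays at $x$ through time $2n$. Then $N_{2n}(x)\ge n$, so the hypothesis of (c) holds again with both $n$ and $s$ replaced by $2n$. Since $G_n^\infty\subset G_{2n}^\infty$, induction shows that the agent never leaves. ∎

We now return to the original algorithm and prove matching upper and lower bounds.

**Lemma 7.** *Let $\nu_t\equiv\nu$.*

*(a) For each $\varepsilon\in(0,1/8]$, $\mathbf P_\theta(T>n)$ is negligible over the states with $\operatorname{gap}(\theta)\ge n^{-1/2+\varepsilon}$.*

*(b) We have $\sup_\theta\mathbf P_\theta(T>n)\le n^{-\beta_*+o(1)}$.*

**Proof** Work on $G_n^\infty\cap\{T>n\}$. By Lemma 6(b) and (c), some site $x$ satisfies
$$N_n(x)\ge n/(3c),\qquad|h_x(\theta)|<n^{-1/2+\varepsilon}.\tag{5}$$
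Together with Lemma 5, this proves (a). We prove (b) in three steps.

*Step 1: the other sites.* We claim that
$$\sqrt{N_t(x')}\,|h_{x'}(\theta)|\le2\ell^2\qquad\text{whenever }t\le n\text{ and }x'\ne\widehat x_t.\tag{6}$$
If there has been no stay at $x'$ by time $t$, then $N_t(x')\le\ell$ and (6) is immediate. Otherwise let $s$ be the last such stay. Since $t$ is not a stay at $x'$, Lemma 6(a) forces $\sqrt{N_s(x')}\,|h_{x'}(\theta)|\le\ell^2$. Lemma 4(c) gives $N_t(x')\le N_s(x')+\ell$, and (6) follows.

*Step 2: a normal approximation.* Let $t\le n$ be a stay at $x$ with $N=N_t(x)\in[n^\varepsilon,n^{1-3\varepsilon}]$. By (5), $\sqrt N|h_x(\theta)|\le n^{-\varepsilon/2}$. For $\vartheta\in\Theta_t$ and $x'\ne x$, condition 2 and (6) give
$$|h_x(\vartheta)|\le2\ell^2/\sqrt N,\qquad|W(\vartheta)|\le C\ell^2,$$
$$|S_t(x')-N_t(x')R_{x'}(\vartheta)|\,|h_{x'}(\vartheta)|\le2\ell^2\sqrt{N_t(x')}\,|h_{x'}(\vartheta)|\le6\ell^4.$$
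The bracket in Lemma 2 is thus at most $C\ell^4/\sqrt N$ on $\Theta_t$. It is at most $Cn$ everywhere. By Lemma 3,
$$|q_t(x)-\Phi(Z)|\le C\ell^4n^{-\varepsilon/2}.$$
Since $q_t(x)\ge\alpha q_*$, we obtain $Z\ge\Phi^{-1}(\alpha q_*)-o(1)$.

*Step 3: persistence.* Fix $v\in(0,\alpha q_*)$, and let $u\in I_n=[2\lambda_+n^\varepsilon,\ \lambda_-n^{1-3\varepsilon}/2]$. Consider the $\lfloor\ell\rfloor+1$ consecutive integers starting at $\lceil u/R_x(\theta)\rceil$. By (5) and Lemma 4(c), one of them is the count $N$ at a stay covered by Step 2. For this $N$ we have $|NR_x(\theta)-u|\le2\lambda_+\ell$, and $N\nu/u=1+o(1)$. Condition 3 yields
$$B_x(u)\ \ge\ Z\sqrt{N\nu}-Nh_x(\theta)-\ell^2\ \ge\ \Phi^{-1}(v)\sqrt u$$
for large $n$, simultaneously for all $u\in I_n$.

Brownian scaling, (2), a union bound over $x$ and Lemma 5 give
$$\sup_\theta\mathbf P_\theta(T>n)\le n^{-(1-4\varepsilon)\beta(v)+o(1)}.$$
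Let $\varepsilon\downarrow0$ and $v\uparrow\alpha q_*$. ∎

**Lemma 8.** *Let $\nu_t\equiv\nu$, $v\in(\alpha q_*,1)$ and $\delta_n=n^{-1/2}/\log n$. There is a site $x$ with $q_0(x)>0$ such that*
$$\inf_{\theta:\ h_x(\theta)\ge-\delta_n}\mathbf P_\theta(x_n=x)\ge n^{-\beta(v)-o(1)}.$$

**Proof** *Step 1: reaching the site.* Choose a history ending in the adoption of a site $x$ with probability $q$, where $\alpha q<v$. Since $q_t(x)$ is a martingale, at each step some value of the next count does not decrease it. We can therefore extend the history, with no further adoption, until the agent is at $x$. Call the resulting finite history $H$. All rates lie in $[\lambda_-,\lambda_+]$, so $\inf_\theta\mathbf P_\theta(H)>0$.

*Step 2: a sufficient condition for remaining there.* Let $\mu$ be the posterior law of $R_x$ given $H$. After $j$ further counts at $x$ with sum $S$, the posterior probability of $x$ is
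$$Q(j,S)=\frac{\int_{\lambda\ge\nu}(\lambda/\nu)^Se^{-j(\lambda-\nu)}\mu(d\lambda)}{\int(\lambda/\nu)^Se^{-j(\lambda-\nu)}\mu(d\lambda)}.$$
By Lemma 1(b), $\mu$ has a positive continuous density near $\nu$. For fixed $j$, the function $Q$ is non-decreasing in $S$ and tends to $1$ as $S\to\infty$.

Take $S=j\nu+z\sqrt{j\nu}$ and substitute $\lambda=\nu+w\sqrt{\nu/j}$. The integrand tends to $e^{zw-w^2/2}$, and on the support of $\mu$ it is at most $e^{C|w|-\kappa w^2}$. The region outside a fixed neighbourhood of $\nu$ contributes $O(e^{-\kappa j})$. Dominated convergence gives $Q(j,j\nu+z\sqrt{j\nu})\to\Phi(z)$.

Fix $z<a$ with $\alpha q<\Phi(z)<\Phi(a)<v$. By these properties of $Q$, there is an $s_0$ such that, for every $j\ge1$,
$$S\ge\max\{s_0,\ j\nu+z\sqrt{j\nu}\}\quad\Longrightarrow\quad Q(j,S)\ge\alpha q.\tag{7}$$

Represent the sum of the first $j$ counts at $x$ after $H$ as $\Pi(jR_x(\theta))$, with a fresh unit-rate process $\Pi$. Define
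$$E_n=\{\Pi(\nu/2)\ge s_0\}\cap\{\Pi(u)-u\ge a\sqrt u\ \text{ for }\nu/2\le u\le n\nu\}.$$
Suppose that $h_x(\theta)\ge-\delta_n$ and that $E_n$ occurs. Since $\sqrt n\,\delta_n\to0$, for large $n$ and all $1\le j\le n$ we have
$$\Pi(jR_x(\theta))\ge\Pi(j(\nu-\delta_n))\ge\max\{s_0,\ j\nu+z\sqrt{j\nu}\}.$$
By (7), the agent remains at $x$ for $n$ steps after $H$. Hence $\mathbf P_\theta(x_n=x)\ge\kappa\Pr(E_n)$ for large $n$.

*Step 3: the probability of $E_n$.* Split $[\nu/2,n\nu]$ into $O(\log\log n)$ initial blocks $[2^{i-1}\nu,2^i\nu]$ and one final interval $[U,n\nu]$, where $\log^8n\le U<2\log^8n$. The boundary condition on each piece is an increasing event, as is $\{\Pi(\nu/2)\ge s_0\}$.

The block events have positive probabilities, which are bounded away from zero by the invariance principle. By the coupling, the final event has probability at least
$$\Pr\big(B(u)\ge\Phi^{-1}(v)\sqrt u\ \text{ for }U\le u\le n\nu\big)$$
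minus a negligible term. This is $n^{-\beta(v)+o(1)}$ by (2). The Harris inequality gives
$$\Pr(E_n)\ge\kappa^{O(\log\log n)}\,n^{-\beta(v)+o(1)}=n^{-\beta(v)+o(1)}.\qquad∎$$

The three theorems now follow.

**Proof of Theorem 1** Split the prior according to whether $\operatorname{gap}(\theta)<n^{-1/2+\varepsilon}$. Lemmas 1(a) and 7 give
$$\mathbf P(T>n)\le n^{-1/2+\varepsilon-\beta_*+o(1)}.$$
Now take $x$ from Lemma 8. By Lemma 1(b), $\mathbf P(-\delta_n\le h_x<0)\ge\kappa\delta_n$. On this event $x\notin X^*(\theta)$, so
$$\mathbf P(T>n)\ge\mathbf P(x_n\notin X^*(\theta))\ge n^{-1/2-\beta(v)-o(1)}.$$
Let $\varepsilon\downarrow0$ and $v\downarrow\alpha q_*$. The claims about means follow by summing over $n$, using (1), $\beta(1/2)=1/2$ and the strict monotonicity of $\beta$. ∎

**Proof of Theorem 2** The upper bound on the tail is Lemma 7(b). For the lower bound, apply Lemma 8 to a state with $h_x(\theta)=-\delta_n$, which exists by Lemma 1(b), and let $v\downarrow\alpha q_*$.

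If $\operatorname{gap}(\theta)\ge\delta$, the two parts of Lemma 7 give
$$\mathbf E_\theta T\le C+C\sum_{1\le n\le\delta^{-2/(1-2\varepsilon)}}n^{-\beta_*+\varepsilon}.$$
Letting $\varepsilon\downarrow0$ proves the upper bound on the mean.

For the lower bound, take $x$ from Lemma 8 and a state with $h_x(\theta)=-\delta$ and $\operatorname{gap}(\theta)=\delta$. Put $n=\lfloor\delta^{-2+\varepsilon}\rfloor$. For small $\delta$ we have $\delta\le\delta_n$, so
$$\mathbf E_\theta T\ge n\,\mathbf P_\theta(x_n=x)\ge n^{1-\beta(v)-o(1)}.$$
Letting $\varepsilon\downarrow0$ and $v\downarrow\alpha q_*$ settles the case $\beta_*<1$. If $\beta_*\ge1$, a constant lower bound suffices. It holds because some state with positive gap has $x_0\notin X^*(\theta)$, and for that state $T\ge1$. ∎

**Proof of Theorem 3** Take $\varepsilon=1/8$. Consecutive thresholds up to time $n$ differ by at least $(\Delta/4)(n+1)^{-5/4}$. Hence only $O(n^{7/8})$ times $t\le n$ have $|R_x(\theta)-\nu_t|<n^{-3/8}$ for some $x$. Let $J$ consist of the remaining times. For large $n$, Lemma 6(b) and (c) give $T\le n$ on $G_n^\infty$. Lemma 5 completes the proof. ∎

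**Remark 1 (first arrival).** Suppose that the agent starts at its first destination and that $\alpha\max_xq_0(x)<1/2$. In Lemma 8 we may then take $H$ empty and $v<1/2$, and on $E_n$ the agent does not move before time $n$. So even the time of first arrival in $X^*(\theta)$ has infinite mean.

**Remark 2 (Assumption 3 cannot be dropped).** Take $\Theta=[-1,1]$ with the uniform prior, $\nu>1$, and two sites with rates $\nu+\theta$ and $\nu-\theta$. Assumptions 1 and 2 hold. For $0<\theta\le n^{-1/2}/2$, inequality (4) shows that the error probabilities at $\theta$ and $-\theta$ sum to at least a positive constant. Every strategy then has $\mathbf P(x_n\notin X^*(\theta))\ge\kappa n^{-1/2}$, which is slower than the rate in Theorem 1.
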